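# A Squared-Logarithm Barrier for Preconditioned SGD in Overparameterized Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online matrix completion learns a low-rank $d\times d$ matrix from a stream of random entries. When the search rank $r$ equals the true rank, the ScaledSGD method of Zhang, Chiu and Zhang converges linearly, at a rate that does not depend on the condition number. They conjectured that damping the preconditioner extends this guarantee to a search rank that is too large. We show that it does not. With one surplus column and coherence $\mu$, reducing the error by a factor $\epsilon$ takes $\Omega(\min\{\mu rd\log^2(1/\epsilon),\,d^2\})$ iterations, even from an incoherent point arbitrarily close to a perfectly conditioned ground truth. The bound covers every preconditioner built from Gram matrices of iterates and past gradients, with adaptive step-sizes of any size and sign, chosen with knowledge of the ground truth. For one surplus column and $\log(1/\epsilon)\le\sqrt{d/(\mu r)}$, the bound is tight up to a factor of $\log d$.

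## 1 Introduction

In symmetric matrix completion, we observe entries of a positive semidefinite matrix $M=ZZ^T$ of rank $r^\star$, and fit a factor $X\in\mathbb R^{d\times r}$ by minimizing $f(X)=\|XX^T-M\|_F^2$. In the online setting, one uniformly random entry $(i,j)$ arrives at a time. Preconditioned SGD responds by changing two rows of $X$:
$$x_{i,+}=x_i-(x_i^Tx_j-M_{ij})Px_j,\qquad x_{j,+}=x_j-(x_i^Tx_j-M_{ij})Px_i.$$
Here the step-size is absorbed into the $r\times r$ matrix $P$.

Zhang, Chiu and Zhang [1] analyzed ScaledSGD, in which $P$ is a multiple of $(X^TX)^{-1}$. For $r=r^\star$, their local guarantee gives $O(\mu rd\log d\cdot\log(1/\epsilon))$ iterations at every condition number $\kappa$.

The true rank is rarely known, so one usually takes $r>r^\star$. For full-batch methods, the remedy is the damped preconditioner $(X^TX+\eta I)^{-1}$ with $\eta\approx\sqrt{f(X)}$ [2]. Section 3 of [1] conjectures that this remedy also extends the ScaledSGD theorem. The conjecture is plausible, because the expected step makes linear progress and the gradient noise vanishes at the solution.

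**Contributions.** We disprove the conjecture with a lower bound that no choice of damping or step-size can avoid (Theorem 2). Over a broad class of preconditioned methods, overparameterization turns $\log(1/\epsilon)$ into $\log^2(1/\epsilon)$, until the number of samples is comparable to the size of the matrix. We also show that the exponent 2 is exact (Theorem 4).

The obstruction is a loss of incoherence. A column that fits part of $M$ is pulled towards an incoherent target. A surplus column is pulled towards zero, which does nothing to keep its entries comparable, so sampling noise spreads out their logarithms. Our main technical contribution is a bounded potential function that every fast step must spend.

**Related work.** Jin, Kakade and Netrapalli [3] proved that SGD preserves incoherence and converges linearly when $r=r^\star$. Scaled stochastic updates appear in Mishra and Sepulchre [4], and full-batch ScaledGD was analyzed by Tong, Ma and Chi [5]. For overparameterized matrix sensing, damping restores linear convergence locally [2]. It also gives a $\log(1/\epsilon)$ dependence from a random initialization whose scale shrinks with $\epsilon$ [6]. Both results assume restricted isometry, which entry sampling does not satisfy.

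The closest lower bound we know is that of Xiong, Ding and Du [7], who show that overparameterized gradient descent is sublinear. That slowdown is the one that preconditioning removes. Lower bounds for varying step-sizes are known for the Alecton eigenvector iteration [8], whose noise persists at the solution, and for SGD on adversarial objectives [9]. We know of no earlier bound showing that preconditioned SGD for matrix completion loses its linear rate. The barrier is algorithmic, since $\Theta(\mu rd\log d)$ entries determine $M$ exactly [10].

It is well known that multiplicative SGD noise promotes heavy tails and sparsity [11, 12]. Our proof shows that adaptive control cannot suppress this effect here. The potential is modeled on Fisher information, which decreases under convolution [13].

## 2 Background: Linear convergence of ScaledSGD

At time $t$, a pair $(i,j)$ is drawn uniformly from $[d]^2$, independently of the past. Define
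$$G_t=(X_tX_t^T-M)_{ij}\,(e_ie_j^T+e_je_i^T)X_t,$$
so that $2d^2G_t$ is an unbiased estimate of $\nabla f(X_t)$. Damped ScaledSGD is the iteration
$$X_{t+1}=X_t-2\alpha d^2\,G_t\,(X_t^TX_t+\eta_tI)^{-1},\tag{1}$$
and ScaledSGD is the case $\eta_t=0$.

The *leverage scores* of a matrix are the diagonal entries of the orthogonal projector onto its column space. A rank-$r$ matrix has coherence $\mu$ if its largest leverage score is $\mu r/d$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1 (Zhang, Chiu and Zhang [1]).** *Let $r=r^\star$, $\sigma_{\max}(Z)=1$ and $\rho<1/2$. Set $f_{\max}=(\rho/\kappa)^2$ and $g_{\max}=16(1-2\rho)^{-2}\mu r/d$. Suppose that $f(X_0)\le f_{\max}/2$, that $X_0$ has leverage scores at most $g_{\max}/2$, and that $\alpha<c/((g_{\max}+\rho)d^2\log d)$. With probability at least $1-T/d^{10}$, for all $t\le T$, the ScaledSGD iterate $X_t$ has leverage scores at most $g_{\max}$ and satisfies*
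$$f(X_t)\le(1-\alpha/2)^tf_{\max}.$$

For $\mu r=O(1)$ and $\rho=O(g_{\max})$, the error contracts by $1-\Omega(1/(d\log d))$ per iteration. This rate is what allows high accuracy from far fewer than $d^2$ samples. We show that it cannot be kept when $r>r^\star$.

## 3 Algorithm class and main result

A **Gram-preconditioned method** is an iteration
$$X_{t+1}=X_t-G_tP_t$$
in which $P_t$ lies in the matrix algebra generated by
$$I,\qquad X_s^TX_s\ \ (s\le t),\qquad G_s^TG_s\ \ (s<t).$$
The choice of $P_t$ may depend arbitrarily on $M$, on the history, and on independent randomness. It must be made before the $t$-th pair is drawn.

Every matrix function of a symmetric matrix is a polynomial in that matrix. The class therefore contains SGD and iteration (1), under any such rule for $\alpha$ and $\eta_t$. It also contains their variants with fractional powers, stale preconditioners, or running averages of gradient Gram matrices.

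A **block instance of size $n$** consists of a matrix $Z$ with orthogonal columns and an initial point $X_0=[Z,W]$. Each of the $r-r^\star\ge1$ columns of $W$ is nonzero and is supported within its own block of $n$ rows. On that block, $Z$ and the other columns of $W$ vanish.

The instance is **flat** if all $r$ columns of $X_0$ are multiples of indicator vectors of disjoint $n$-element sets. Then $Z$ and $X_0$ have leverage scores at most $1/n=\mu r/d$, where $\mu$ is the coherence of $X_0$. The column norms are free, so we may take $\kappa=1$ and make $f(X_0)$ as small as we wish.

**Theorem 2 (Main).** *Run any Gram-preconditioned method on a block instance of size $n$. For $0<\epsilon\le1/4$, $L=\log(1/\epsilon)$ and every $T$,*
$$\Pr\Big(\min_{t\le T}f(X_t)\le\epsilon f(X_0)\Big)\le6\exp\Big(-\frac{cL^2}{nT/d^2+L}\Big)+\frac{CT}{d^2}.$$
*In particular, on a flat instance with $L\ge C$, success with probability $1/100$ requires*
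$$T\ge c\min\{\mu rd\log^2(1/\epsilon),\ d^2\}.$$

This rules out the conjectured rate by a polynomial factor in $d$.

**Corollary 3.** *Take a flat instance with $r^\star=1$, $r=2$ and $d=2n$ large. Let $T=\lfloor cd^2\rfloor$ and $Cd^{-3/2}\le a<1$.*

1. *Every Gram-preconditioned method has $f(X_T)>2(1-a)^Tf(X_0)$ with probability greater than $1/2$.*
2. *For iteration (1) with fixed $\alpha$ and either $\eta_t=\sqrt{f(X_t)}$ or $\eta_t=0$, the same holds for all $(M,X_0)$ in an open neighborhood of the instance.*

The conjecture would give $a\asymp1/(d\log d)$, contradicting part 1.

The neighborhood in part 2, whose size we do not quantify, contains $M=ZZ^T+\zeta WW^T$ for small $\zeta>0$. This problem is exactly parameterized, has $\mu=1$, and starts from the correct column space. Hence the initial radius in Theorem 1 cannot be made independent of $\kappa$ while keeping its rate.

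The next theorem shows that no other incoherent instance is much harder.

**Theorem 4 (Tightness).** *Let $M$ have rank $r^\star\ge1$ and smallest nonzero eigenvalue $\lambda_\star$, and let $k=r-r^\star\ge1$. Suppose that $[Z,X_0]$ has leverage scores at most $g\le1$, and that $0<\sqrt{f(X_0)}\le c_0\lambda_\star/\sqrt k$, where $c_0$ is a small absolute constant. For $\epsilon\le1/4$ and $L=\log(1/\epsilon)$, run (1) with*
$$\alpha=\frac{c_0}{\sqrt k\,gd^2L\log d},\qquad\beta=\frac{\alpha}{3\sqrt k},\qquad\eta_t=2\sqrt{f(X_0)}\,(1-\beta)^t.$$
*With probability at least $1-d^{-10}$, we have $f(X_T)\le\epsilon f(X_0)$ at $T=\lceil L/\beta\rceil=O(kgd^2L^2\log d)$.*

Take $g=\mu r/d$, $k=O(1)$ and $C\le L\le\sqrt{d/(\mu r)}$. The two theorems then determine the worst-case local complexity of the class as $\mu rd\log^2(1/\epsilon)$, up to a factor of $\log d$. This exceeds the exactly parameterized count once $L\gg\log d$.

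The cap $d^2$ is also nearly sharp on block instances with one surplus column $w$. Choose $P_t=I/\max_iw_i^2$. Any entry paired with the largest entry becomes zero and stays zero. The last nonzero entry is removed by its diagonal sample, using half this step. The column therefore vanishes after $O(d^2\log d)$ expected iterations.

## 4 Key ideas for the proof

On a block instance, each surplus column follows a scalar recursion. Let $y_1,\dots,y_n$ be its squared entries and let $S=\sum_iy_i$. The method chooses a number $p\in\mathbb R$. Write $u_i=py_i$ and $\theta_i=(1-u_i)^2$. A sample $(i,j)$ inside the block acts by
$$(y_i,y_j)\mapsto(\theta_jy_i,\ \theta_iy_j)\quad(i\ne j),\qquad y_i\mapsto(1-2u_i)^2y_i\quad(i=j).\tag{2}$$
Denote the resulting vector by $y^{ij}$ and its sum by $S^{ij}$. Other samples leave $y$ unchanged.

A heuristic explains the square. Suppose that every $u_i$ is close to a small number $\gamma$, and that each row is sampled about $\tau$ times. Then $\log y_i$ decreases by order $\gamma\tau$. The sample counts fluctuate by $\sqrt\tau$, so the logarithms spread out by order $\gamma\sqrt\tau$. One value of $p$ suits all rows only while this spread is bounded, which limits the progress to $O(\sqrt\tau)$.

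A proof must also handle steps that annihilate entries, flip their signs, or create large outliers. We measure an arbitrary step by
$$\phi_i=\min\{\theta_i-1,1\},\qquad\bar\phi=\frac1n\sum_i\phi_i,\qquad m=\frac1n\sum_i|\phi_i|,\qquad v=\frac1n\sum_i\phi_i^2.$$
Since $|\phi_i|\le1$, we have $v\le m\le\sqrt v$. Assume $y\ne0$, and call a pair *exceptional* if $y_i,y_j>S/8$. There are at most 64 exceptional pairs.

**Lemma 5 (Function descent).** *There are numbers $s_{ij}$ with $|s_{ij}|\le C$ such that $\log(S^{ij}/S)\ge s_{ij}$ for every non-exceptional pair, and*
$$\sum_{i,j}s_{ij}\ge2n\bar\phi-C,\qquad\sum_{i,j}s_{ij}^2\le Cn.$$

So progress requires $\bar\phi$ to be negative. To find the cost of such a step, fix $1\le\Lambda\le n/4$, put $\chi(x)=x/(1+x)$, and define
$$A(\sigma)=\frac1\Lambda+\frac1n\sum_i\chi(e^\sigma y_i),\qquad h=\frac{A'}A,$$
$$\Psi(y)=\int_{\mathbb R}\frac{(A')^2}{A}\,d\sigma,\qquad\mathcal E=\sup_\sigma A(\sigma)h(\sigma)^3.$$
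The function $A$ is a smoothed count of the entries above $e^{-\sigma}$, and $h$ is its hazard rate. The potential $\Psi$ lies in $[0,1]$ and is invariant under rescaling $y$. The quantity $\mathcal E$ is large when the values $\log y_i$ have a well-populated, sharp upper edge.

**Lemma 6 (Potential descent).** *The increments $\Delta_{ij}=\Psi(y^{ij})-\Psi(y)$ satisfy*
$$\sum_{i,j}\Delta_{ij}\le-cnv\,\mathcal E+C(1+\Lambda v),\qquad\sum_{i,j}\Delta_{ij}^2\le C(1+\Lambda v).$$

**Lemma 7 (Progress needs an edge).** *If $\bar\phi<v/2$ and $m\ge1/\Lambda$, then $v\,\mathcal E\ge cm^2$.*

Thus progress at speed $m$ spends potential at speed $m^2$. Only one unit of potential is available, which limits the progress in time $\tau$ to $O(\sqrt\tau)$. Appendix A makes this precise with an exponential supermartingale.

## 5 Conclusions

Gram preconditioning removes the condition number from online matrix completion, but it cannot remove the cost of overparameterization. In the range described above, one surplus column raises the dependence on accuracy from $\log(1/\epsilon)$ to $\log^2(1/\epsilon)$.

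The lower bound is a worst-case statement about reducing the error from a given initial point. It does not exclude initializations whose surplus columns already lie below the target accuracy. It also does not cover momentum, rank truncation, preconditioners outside the Gram algebra, or steps that depend on the row or on the current sample. A local guarantee with the rate of Theorem 1 must leave the class in some such way.

## A Proof of the lower bound

### A.1 Preliminaries

**Reduction to (2).** We claim that $X_t=[Z,W_t]$ for all $t$, with each column of $W_t$ supported in its original block. Suppose this holds up to time $t$. For $s\le t$, the matrix $X_s^TX_s$ is diagonal and the residual is $W_sW_s^T$. Hence $G_s=0$ unless both sampled indices lie in one block, and in that case only the corresponding column of $G_s$ can be nonzero. So $G_s^TG_s$ is diagonal.

It follows that $P_t$ is diagonal. The update therefore preserves the claimed form and acts on each surplus column by (2), with $p$ the corresponding diagonal entry of $P_t$. Moreover, $f(X_t)$ is the sum of $S^2$ over the surplus columns.

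**Properties of the potential.** Let $\chi_1(x)=x/(1+x)^2$. Then $\chi_1(e^\sigma)$ is the derivative of $\chi(e^\sigma)$ and has integral 1. Its own derivative is at most $\chi_1(e^\sigma)$ in absolute value. Consequently $\int A'\le1$ and $|A''|\le A'\le A$, which give
$$0\le h\le1,\qquad|h'|\le2h,\qquad0\le\Psi\le1,\tag{3}$$
$$\int h\le\log(1+\Lambda)\le\sqrt\Lambda,\qquad\int\frac{h^2}A\le\int\frac{A'}{A^2}\le\Lambda.\tag{4}$$
Also, $h(\sigma)\to0$ as $\sigma\to\infty$.

For $\theta\ge0$, $\phi=\min\{\theta-1,1\}$ and $x\ge0$, we have
$$|\chi_1(\theta x)-\chi_1(x)|\le|\chi(\theta x)-\chi(x)|\le|\phi|,\qquad\int|\chi_1(\theta e^\sigma)-\chi_1(e^\sigma)|\,d\sigma\le4|\phi|.\tag{5}$$
The pointwise bounds follow from $\chi_1=\chi(1-\chi)$ and $\chi(\theta x)-\chi(x)=\frac{(\theta-1)x}{(1+\theta x)(1+x)}$. The integral is at most $|\log\theta|\le2|\phi|$ when $|\theta-1|\le1/2$, and at most $2\le4|\phi|$ otherwise.

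### A.2 Function value descent

*Proof of Lemma 5.* Let $\pi_i=y_i/S$, and note that $\pi_iu_j=\pi_ju_i$. All the $u_i$ have the same sign. For $i\ne j$, the relative change $R=S^{ij}/S-1$ therefore satisfies
$$R=\pi_i(\theta_j-1)+\pi_j(\theta_i-1)=\pi_iu_j(u_i+u_j-4)\ge\pi_i|u_j|\,(|u_i|+|u_j|-4).\tag{6}$$
This gives $R\ge-4\pi_i$, and by symmetry $R\ge-4\pi_j$. Hence $R\ge-1/2$ for a non-exceptional pair.

Put $b=\pi_i\phi_j+\pi_j\phi_i$. Then $b\le R$ and $|b|\le1$. Since $|\phi_i|\le3|u_i|$, we also have $|b|\le6\pi_i|u_j|$. For a non-exceptional pair there are two cases.

- If $|u_i|+|u_j|\ge16$, then (6) gives $R\ge2|b|$. So $\log(1+R)\ge|b|\ge b$.
- Otherwise $b^2\le36\pi_i\pi_j|u_iu_j|\le2304\,\pi_i\pi_j$. Also $\log(1+R)\ge b-b^2$. This is the standard inequality when $b\ge-1/2$, and it follows from $b-b^2<-3/4<\log\frac12$ when $b<-1/2$.

We may thus take $s_{ij}=\pi_i\phi_j+\pi_j\phi_i-2304\,\pi_i\pi_j$ for all $i\ne j$. A non-exceptional diagonal pair has $S^{ii}/S\ge1-\pi_i\ge7/8$, so we may take $s_{ii}=-2\pi_i$.

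Summing gives the first bound. The second follows from $|s_{ij}|\le C(\pi_i+\pi_j)$. ∎

### A.3 Potential descent

Keep $h$ fixed at its value for the current vector $y$, and define
$$U(x)=\int\big[2h(\sigma)\chi_1(e^\sigma x)-h(\sigma)^2\chi(e^\sigma x)\big]\,d\sigma.$$
Let $y^+$ be any other nonnegative vector, with counting function $A_+$. Completing the square gives the exact identity
$$\Psi(y^+)-\Psi(y)=\frac1n\sum_i\big[U(y_i^+)-U(y_i)\big]+\int\frac{(A_+'-hA_+)^2}{A_+}.\tag{7}$$
We first bound the linear term when all entries are multiplied by the same factor.

**Lemma 8 (Dissipation).** *For $\theta\ge0$ and $\phi=\min\{\theta-1,1\}$,*
$$\mathcal D(\theta):=\frac1n\sum_i\big[U(y_i)-U(\theta y_i)\big]\ge c\,\phi^2\mathcal E.$$

*Proof.* Since $h$ is integrable, $U$ is continuous at 0 by dominated convergence. It therefore suffices to treat $\theta=e^{\pm z}$ with $z>0$.

Apply (7) to $y^+=\theta y$. Then $A_+(\sigma)=A(\sigma\pm z)$ and the left side is zero. Since $A$ is increasing, for either sign we obtain
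$$\mathcal D(\theta)=\int A(\sigma\pm z)\big(h(\sigma\pm z)-h(\sigma)\big)^2d\sigma\ge\int A(\sigma)\big(h(\sigma+z)-h(\sigma)\big)^2d\sigma.\tag{8}$$

Fix $\sigma_*$, and put $\zeta=\min\{z,1\}$ and $b=h(\sigma_*)/(2e^2)$. For $\sigma\in[\sigma_*,\sigma_*+\zeta)$, consider the points $\sigma_l=\sigma+lz$ with $l\ge0$. By (3), $h(\sigma_0)\ge2b$. Let $N$ be the first index with $h(\sigma_N)\le b$.

For $l<N$, (3) gives
$$\log A(\sigma_{l+1})-\log A(\sigma_l)\ge\int_{\sigma_l}^{\sigma_l+\zeta}h\ge e^{-2}b\zeta.$$
Summing a geometric series yields $\sum_{l<N}1/A(\sigma_l)\le C/(A(\sigma_*)b\zeta)$. Since $h(\sigma_0)-h(\sigma_N)\ge b$, Cauchy–Schwarz gives
$$\sum_{l\ge0}A(\sigma_l)\big(h(\sigma_{l+1})-h(\sigma_l)\big)^2\ge cA(\sigma_*)b^3\zeta.$$

Integrate over $\sigma\in[\sigma_*,\sigma_*+\zeta)$. The translates of this interval by multiples of $z$ are disjoint, so (8) gives $\mathcal D(\theta)\ge cA(\sigma_*)h(\sigma_*)^3\zeta^2$. Finally, $\zeta\ge|\phi|/2$ and $\sigma_*$ was arbitrary. ∎

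*Proof of Lemma 6.* Apply (7) with $y^+=y^{ij}$. By (4) and (5),
$$|U(\theta x)-U(x)|\le9\sqrt\Lambda\,|\phi|.\tag{9}$$

*Off-diagonal linear terms.* By Lemma 8 and (9), their sum is
$$-2\sum_j\mathcal D(\theta_j)-\frac2n\sum_i\big[U(\theta_iy_i)-U(y_i)\big]\le-cnv\,\mathcal E+C\sqrt\Lambda\,m.$$

*Diagonal linear terms.* Let $\theta=(1-2u_i)^2$. If $\theta\ge1$, then $U(\theta y_i)-U(y_i)\le2$, because $\chi$ is increasing. If $\theta<1$, then $0<u_i<1$ and $1-\theta=4u_i(1-u_i)\le4|\phi_i|$, so (9) applies. These terms sum to at most $2+C\sqrt\Lambda\,m$.

*Remainders.* At most two entries change, so $A_+\ge A-2/n\ge A/2$. Also
$$A_+'-hA_+=(A_+-A)'-h(A_+-A).$$
Use $1/A_+\le\Lambda$ and (5) for the first term, and (4) and (5) for the second. The integral in (7) is then at most $C\Lambda(\phi_i^2+\phi_j^2)/n^2$ for $i\ne j$, and at most $C\Lambda/n^2$ for $i=j$. The remainders sum to at most $C(1+\Lambda v)$.

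Since $\sqrt\Lambda\,m\le1+\Lambda v$, the first claim follows. The same estimates give $|\Delta_{ij}|\le C\sqrt\Lambda(|\phi_i|+|\phi_j|)/n$ for $i\ne j$ and $|\Delta_{ii}|\le C\sqrt\Lambda/n$. Squaring and summing proves the second claim. ∎

*Proof of Lemma 7.* Let $m_-=\frac1n\sum_i\max\{-\phi_i,0\}$. Since $m-2m_-=\bar\phi<v/2\le m/2$, we have $m_->m/4$. In particular $p>0$. Define
$$q=\frac1n\sum_{u_i\le1}u_i,\qquad\nu=\frac1n\#\{i:u_i>1\}.$$
For $u_i\le1$ we have $u_i\le|\phi_i|\le2u_i$. Applying Cauchy–Schwarz to the other indices gives
$$m\le2q+\sqrt{\nu v}.$$

*Case 1: $q^2\le\nu v$.* Evaluate $A$ at $e^\sigma=p$. If $\phi_i<0$, then $u_i<2$ and $-\phi_i\le2u_i\le18\chi_1(u_i)$. Hence $A'\ge m/72$.

Next, $\chi(u_i)\le4\chi_1(u_i)$ when $u_i\le3$, and $\chi(u_i)\le1=\phi_i$ when $u_i>3$. Therefore
$$A\le1/\Lambda+4A'+m\le148A'.$$
Since also $A\ge\nu/2$, we get $\mathcal E\ge c\nu$. The claim follows from $m^2\le9\nu v$.

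*Case 2: $q^2>\nu v$.* Now $m\le3q$. Put $x=q^2/v$, so that $x>\nu$ and
$$x\ge\frac{m^2}{9v}\ge\frac m9\ge\frac1{9\Lambda}.$$
Evaluate $A$ at $e^\sigma=\lambda p$, where $\lambda=q/(4v)$. Apply $\chi_1(t)\ge t-2t^2$ and $\chi(t)\le t$ to the indices with $u_i\le1$. This gives
$$A'\ge\lambda q-2\lambda^2v=x/8,\qquad A\le1/\Lambda+\lambda q+\nu\le11x.$$
Hence $\mathcal E\ge(A')^3/A^2\ge cx\ge cm^2/v$. ∎

### A.4 Proof of the main result

**Lemma 9 (Supermartingale).** *There are absolute constants $c_1\le1/4$ and $C_1$ with the following property. For $1\le\Lambda\le c_1\sqrt n$, every $y\ne0$ and every $p\in\mathbb R$, the numbers $\xi_{ij}=\Delta_{ij}-s_{ij}/\Lambda$ satisfy*
$$\sum_{i,j}(e^{\xi_{ij}}-1)\le C_1n/\Lambda^2.$$

*Proof.* The $\xi_{ij}$ are bounded by an absolute constant, so $e^{\xi_{ij}}-1\le\xi_{ij}+C\xi_{ij}^2$. By Lemmas 5 and 6, the sum is at most
$$-\frac{2n}\Lambda\bar\phi-cnv\,\mathcal E+C(1+\Lambda v)+\frac{Cn}{\Lambda^2}.$$
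Choose $c_1$ so that $C\Lambda\le n/\Lambda$. The sum is then at most
$$\frac{2n}\Lambda\Big(\frac v2-\bar\phi\Big)-cnv\,\mathcal E+\frac{Cn}{\Lambda^2}.$$
The first term is nonpositive if $\bar\phi\ge v/2$. It is always at most $3nm/\Lambda$, which suffices if $m<1/\Lambda$. In the remaining case, Lemma 7 bounds the first two terms by $3nm/\Lambda-cnm^2\le Cn/\Lambda^2$. ∎

*Proof of Theorem 2.* Fix one surplus column, and put $\tau=nT/d^2$. We first show that for every $\ell>0$,
$$\Pr\Big(\min_{t\le T}S_t\le e^{-\ell}S_0\Big)\le\exp\Big(1-\frac{c\ell^2}{\tau+\ell}\Big)+\frac{CT}{d^2}.\tag{10}$$
We may assume $T\le d^2$. We may also assume $c_1\sqrt n\ge2$, since otherwise the block is sampled at all with probability at most $n^2T/d^2\le CT/d^2$.

Fix $1\le\Lambda\le c_1\sqrt n$, and let $\xi_t$ be the value of $\xi_{ij}$ for the pair drawn at time $t$. Set $\xi_t=0$ if that pair is outside the block, or if an exceptional pair was drawn earlier. Until an exceptional pair is drawn, $S_t$ stays positive, so $\xi_t$ is well defined. By Lemma 9,
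$$\exp\Big(\sum_{s<t}\xi_s-\frac{C_1nt}{\Lambda^2d^2}\Big)$$
is a nonnegative supermartingale that starts at 1.

With probability at least $1-64T/d^2$, no exceptional pair is drawn. On that event, Lemma 5 and $0\le\Psi\le1$ give
$$\sum_{s<t}\xi_s\ge-1+\frac1\Lambda\log\frac{S_0}{S_t}.$$
The maximal inequality for nonnegative supermartingales therefore bounds the left side of (10) by
$$\exp\Big(1-\frac\ell\Lambda+\frac{C_1\tau}{\Lambda^2}\Big)+\frac{64T}{d^2}.$$

If $\Lambda=1+2C_1\tau/\ell$ is at most $c_1\sqrt n$, this choice makes the exponent at most $1-\ell/(2\Lambda)$, which proves (10). Otherwise $\ell\le C\tau/\sqrt n$, so $\ell^2/\tau\le CT/d^2\le C$. In that case (10) holds because its right side is at least 1 for small $c$.

Now give each surplus column the weight $S_0^2/f(X_0)$. These weights sum to 1. If $f(X_t)\le\epsilon f(X_0)$, then columns of total weight at least $1/2$ satisfy $S_t^2\le2\epsilon S_0^2$, and hence $S_t\le e^{-L/4}S_0$. By Markov's inequality, the probability that this happens by time $T$ is at most twice the bound (10) with $\ell=L/4$.

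This proves the probability estimate. The iteration bound follows from $d^2/n=\mu rd$. ∎

*Proof of Corollary 3.* Take $\epsilon=2(1-a)^T$. Then $L\ge aT-\log2$ and $nT/d^2\le d$. Choose the constant in $T$ small, and then the constant in the lower bound on $a$ large. Theorem 2 shows that, with probability greater than $1/2$, we have $f(X_t)>\epsilon f(X_0)$ for all $t\le T$. This proves part 1.

For part 2, consider the finitely many sample sequences on which these strict inequalities hold. Along each of them the surplus column is nonzero, so $X_t^TX_t$ is invertible. The iterates of (1) are therefore continuous in $(M,X_0)$ near the instance. All the strict inequalities persist on a common neighborhood. ∎

## B Proof of tightness

The stopping-time argument follows [3, 1], and Lemma 10 adapts the gradient dominance argument of [2]. The additional ingredient is a leverage score whose expected growth is summable. Auxiliary notation in this appendix is independent of Appendix A.

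### B.1 Preliminaries

Put $a=4\alpha$, $\gamma=ad^2g$ and $\omega=a^2d^2g$. Then $\beta=a/(12\sqrt k)$. Since $g\ge1/d$, the choices in Theorem 4 give
$$a\le\gamma,\qquad a^2\le\omega,\qquad\gamma+\omega T\le Cc_0/\log d.\tag{11}$$

At a fixed time, write $N=XX^T$, $E=N-M$ and $\hat E=\frac{d^2}2E_{ij}(e_ie_j^T+e_je_i^T)$. Expectations below are conditional on the past. We have $\mathbb E\hat E=E$ and $X_+=X-a\hat E(N+\eta I)^{-1}X$. Define
$$Q=N(N+\eta I)^{-1},\qquad D=\eta(M+\eta I)^{-1},$$
$$H=(N+\eta I)^{-1}(M+\eta I)=I-(N+\eta I)^{-1}E.$$
Let $\Pi_Z$ and $\Pi$ be the orthogonal projectors onto the column spaces of $Z$ and $DX$. Set
$$b_l=(I-\Pi_Z)e_l,\qquad\ell_l=\|\Pi b_l\|^2,\qquad F=f(X)/\eta^2.$$

Call the state *good* if $F\le1$ and $\max_l\ell_l\le4g$. Initially $F=1/4$. Also $\ell_l\le g$ initially, because the columns of $DX_0$ lie in the column space of $[Z,X_0]$.

In a good state, $\|H\|\le2$. The identity $HDX=\eta X(X^TX+\eta I)^{-1}$ shows that
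$$\operatorname{col}(H\Pi)\subseteq\operatorname{col}(X),\qquad(I-\Pi)DH\Pi=0.\tag{12}$$

Let $\hat e_l=\Pi_Ze_l+D\Pi b_l$, which has norm at most $3\sqrt g$. Since $Db_l=b_l$, we have $X^T\hat e_l=X^Te_l$. It follows that $Ee_l=E\hat e_l+MD\Pi b_l$, where $\|MD\|\le\eta$. Together with (12), these facts give
$$\|Q^{1/2}e_l\|\le3\sqrt g,\qquad\|\Pi H^Te_l\|\le6\sqrt g,\qquad\|Ee_l\|\le5\sqrt g\,\eta,\qquad|E_{ij}|\le17g\eta.\tag{13}$$
In particular, the random variable $\nu=ad^2\sqrt g\,|E_{ij}|/\eta$ satisfies $\nu\le17\gamma\sqrt g$ and $\mathbb E\nu^2\le\omega$.

### B.2 Function value convergence

**Lemma 10.** *In a good state, $|F_+-F|\le C\gamma$ and $\mathbb E(F_+-F)^2\le C\omega$. If also $F\ge1/4$, then $\mathbb EF_+\le F+C\omega$.*

*Proof.* The new residual is
$$E_+=E-a(\hat EQ+Q\hat E)+a^2\hat EN(N+\eta I)^{-2}\hat E.$$
By (13), $a\|\hat EQ^{1/2}\|_F\le3\nu\eta$. The last term is positive semidefinite with trace at most $9\nu^2\eta$. Hence
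$$f(X_+)=f(X)-4a\operatorname{tr}(E\hat EQ)+O(\nu^2\eta^2),\qquad|F_+-F|\le C(\nu+\beta).$$
This proves the first two claims.

Let $R$ project onto the eigenvectors of $N$ with eigenvalue at most $\eta/(8\sqrt k)$. By Weyl's inequality, at most $k$ of these eigenvalues are nonzero, so $\|NR\|_F\le\eta/8$. Since $M\preceq M^2/\lambda_\star$ and $\eta\le2c_0\lambda_\star$,
$$\|RMR\|_F\le\operatorname{tr}(RMR)\le\|MR\|_F^2/\lambda_\star\le(9\eta/8)^2/\lambda_\star\le\eta/8.$$
Thus $f(X)\le2\|E(I-R)\|_F^2+\eta^2/16$. Also $Q\succeq(I-R)/(9\sqrt k)$.

When $F\ge1/4$, these bounds give $\operatorname{tr}(E^2Q)\ge f(X)/(24\sqrt k)$. Therefore $\mathbb Ef(X_+)\le(1-2\beta)f(X)+C\omega\eta^2$. Divide by $\eta_+^2=(1-\beta)^2\eta^2$. ∎

### B.3 Coherence growth

**Lemma 11.** *In a good state, $\delta_l=(\ell_{l,+}-\ell_l)/g$ satisfies*
$$|\delta_l|\le C\gamma,\qquad\mathbb E\delta_l^2\le C\omega,\qquad\mathbb E\delta_l\le16a\eta/\lambda_\star+C\omega.$$

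*Proof.* Let $J=\beta M(M+\eta_+I)^{-1}$. Then $D_+=(I-J)D$ and $0\preceq J\preceq a(I-D)$. The update can be written as
$$D_+X_+=(I+\Gamma)DX,\qquad\Gamma=-J-\frac a\eta D_+\hat EH.$$

Write $b=b_l$. Since $Jb=0$ and $D_+b=b$, (13) gives
$$\|\Gamma\Pi\|\le a+6\nu,\qquad\|\Pi\Gamma^Tb\|\le3\nu\,(|e_i^Tb|+|e_j^Tb|).$$
The first norm is at most $C\gamma$ and has second moment at most $C\omega$. The second is at most $C\gamma\sqrt g$, and its second moment is at most
$$36\,\omega\sum_i(e_i^Tb)^2\|Ee_i\|^2/\eta^2\le C\omega g.$$

Let $V$ be an orthonormal basis of the range of $\Pi$. Then $\Pi_+$ projects onto the columns of $(I+\Gamma)V$. Expanding the inverse of their Gram matrix, which is within $C\gamma$ of the identity, gives
$$\ell_{l,+}-\ell_l=2b^T(I-\Pi)\Gamma\Pi b+O\big(\|\Pi\Gamma^Tb\|^2+g\|\Gamma\Pi\|^2\big).\tag{14}$$
This proves the first two claims, and shows that the remainder has mean $O(\omega g)$.

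For the linear term, the resolvent identity gives $DEH/\eta=I-H$. So $\mathbb E\Gamma=-J-a(I-J)(I-H)$. By (12), $(I-\Pi)(\mathbb E\Gamma)\Pi=(I-\Pi)K\Pi$, where
$$K=\big[a(I-D)-J\big]-a(I-D-J)(I-H).$$
The bracket is positive semidefinite, and $0\preceq I-D-J\preceq\Pi_Z$. Moreover,
$$\|\Pi_Z(I-H)\|=\|\Pi_Z(M+\eta I)^{-1}H^TE\|\le2\eta/\lambda_\star.$$
Thus $x^TKx\ge-2a(\eta/\lambda_\star)\|x\|^2$ for all $x$. Finally, $K=\Pi_ZK$, so $b^TK=0$. The mean of the linear term in (14) is therefore
$$-2b^T\Pi K\Pi b\le4a(\eta/\lambda_\star)\ell_l\le16ag\eta/\lambda_\star.\qquad∎$$

### B.4 Proof of Theorem 4

We use Freedman's inequality [14]. Suppose a martingale starts at zero, has increments bounded by $B$, and has total conditional variance at most $\Sigma$. Then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2\Sigma+2Bx/3))$.

Stop the iteration at time $T$ or at the first state that is not good, whichever comes first. Apply the inequality to the martingale parts of $F$ and of $\ell_1/g,\dots,\ell_d/g$. By (11) and Lemmas 10 and 11, for small $c_0$, all $d+1$ martingales stay within $1/10$ of zero with probability at least $1-d^{-10}$.

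On this event, consider any time up to and including the stopping time. Summing increments since the last time that $F\le1/4$ gives
$$F\le\tfrac14+C\gamma+\tfrac15+C\omega T<1.$$
Since $\sum_ta\eta_t/\lambda_\star\le12\sqrt k\,\eta_0/\lambda_\star\le24c_0$, we also have
$$\ell_l/g\le1+\tfrac1{10}+384c_0+C\omega T<4.$$
So every state through time $T$ is good. In particular,
$$f(X_T)\le\eta_T^2\le4\epsilon^2f(X_0)\le\epsilon f(X_0).\qquad∎$$
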